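# Identification of causal peer effects in the presence of unmeasured common effect modifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables identify average direct and spillover effects in dyads when no unmeasured variable modifies both the treatment effect and the take-up of treatment. Homophily and shared environments make this condition hard to defend, and without it the Wald ratio can have the wrong sign. We prove an identification theorem that contains the result of Luo et al. (2025) as a special case and also allows unmeasured common effect modifiers. Under additive outcome errors of unknown distribution and explicit nondegeneracy conditions, the same data identify the whole distribution of every potential outcome. The instruments may then be confounded and correlated, and one instrument can suffice for all four effects. The main idea is that the peer's take-up links the ego's latent strata across treatment arms. For valid instruments we also obtain the exact identified set when this link is not assumed. We give a root-$n$ estimator for categorical confounders and extend identification to groups of any size.

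## 1 Introduction

A treatment given to one spouse or sibling often affects the other. Such effects are difficult to measure, because people choose similar partners and share unrecorded circumstances with them (Manski, 1993; Shalizi and Thomas, 2011). Instrumental variables (IVs) remove this confounding, but usually identify effects only among compliers (Vazquez-Bare, 2023).

Luo et al. (2025) identified population direct and spillover effects from one binary IV per member. Following Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021), they assumed that the treatment effect and a first-stage contrast are uncorrelated across unmeasured strata. The revised version of their paper shows that this condition is also necessary for their conditional Wald formula. In a dyad the contrast includes the peer's treatment probability, so the condition can fail even if everyone responds equally to the instrument.

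Two lines of work allow unmeasured effect modification. The first uses additional proxies. Egami and Tchetgen Tchetgen (2024) used a pair of negative controls for peer effects. Yao and Yin (2026) combined an IV with two pretreatment proxies, in a setting without interference.

The second recovers the confounder as a latent variable (Hu, 2008; Kuroki and Pearl, 2014). When this is done within treatment arms, the latent strata must afterwards be matched across arms. Zhou et al. (2024) used three outcomes and an ordering common to all arms. Deaner (2023) used either a proxy independent of treatment given the confounder, or rank invariance. Cassagneau-Francis et al. (2022) used an IV and a pretreatment outcome in a finite mixture. Gordon et al. (2023) matched finite mixtures of Bayesian networks through shared variables.

In this paper, we show that a dyad supplies the matching itself, for discrete or continuous confounders and with every outcome affected by both treatments. Our main theorem requires the covariance condition only within latent strata that are recovered from the data. With no strata recovered, it is the theorem of Luo et al. (2025). With both members' strata recovered, it needs neither the covariance condition nor independence of the instruments from the confounder. Recovery has assumptions of its own, and we prove that some such exchange of assumptions is unavoidable.

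Section 2 states the main theorem. Section 3 gives the exact identified set, and Section 4 constructs an estimator. Section 5 treats larger groups and general outcomes, and Section 6 concludes. The Supplementary Material contains the proofs.

## 2 Framework and notation

### 2.1 Setting

For each dyad we observe $O=(X,Z,D,Y)$. Here $X$ denotes covariates, $Z=(Z_1,Z_2)$ binary instruments, and $D=(D_1,D_2)$ binary treatments. Member 1 is the ego, and $-j$ denotes the member other than $j$. The outcome is $Y=(Y_1,\dots,Y_q)$, where $Y_1$ belongs to the ego. The data of Luo et al. (2025) correspond to $q=1$. Adding the peer's outcome gives $q=2$.

Let $Y(d)$, $d\in\{0,1\}^2$, be integrable potential outcomes. The average direct and spillover effects are
$$
\Delta_{dte,b}=E\{Y_1(1,b)-Y_1(0,b)\},\qquad \Delta_{ste,b}=E\{Y_1(b,1)-Y_1(b,0)\},\qquad b=0,1.
$$
The unmeasured confounder $U$ takes values in a standard Borel space.

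Except in the estimator of Section 4, every statement is conditional on $X=x$, and we suppress $x$. Marginal effects follow by averaging over $X$. "A function of" means almost surely equal to a measurable function of. A *structure* is a joint law of $(U,Z,D)$ and the potential outcomes. A quantity is *identified* if it agrees in any two structures that satisfy the stated assumptions and induce the same law of $O$.

**Assumption 1.**

(a) No instrument spillover: $(Z_1,D_1)\perp(Z_2,D_2)\mid U$.

(b) Exclusion and latent ignorability: $Y=Y(D)$, and $Y(d)\perp(Z,D)\mid U$ for each $d$.

For $q=1$, both parts are assumed by Luo et al. (2025). Table 1 lists the latent quantities we use, all of which are functions of $U$.

**Table 1.** Notation.

| Symbol | Definition | Description |
|---|---|---|
| $p_j(z)$ | $\mathrm{pr}(D_j=1\mid Z_j=z,U)$ | Take-up probability |
| $e_{ja}$ | $\mathrm{pr}(D_j=a\mid U)$ | Propensity score |
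| $R_{ja}$ | $\mathrm{pr}(Z_j=1\mid D_j=a,U)$ | Instrument score in arm $a$ |
| $V_j$ | $(e_{j1},R_{j0},R_{j1})$ | Type of member $j$ |
| $\Gamma_b$ | $E\{Y_1(1,b)-Y_1(0,b)\mid U\}$ | Direct effect |
| $\delta_b$ | $\{p_1(1)-p_1(0)\}e_{2b}$ | First-stage contrast |

For any variable $T$, define the Wald ratio
$$
W_b(T)=\frac{E\{Y_1\mathbb I(D_2=b)\mid Z_1=1,T\}-E\{Y_1\mathbb I(D_2=b)\mid Z_1=0,T\}}{E\{D_1\mathbb I(D_2=b)\mid Z_1=1,T\}-E\{D_1\mathbb I(D_2=b)\mid Z_1=0,T\}},
$$
and write $W_b$ when $T$ is constant. The theorem of Luo et al. (2025) states that $\Delta_{dte,b}=W_b$ if $Z\perp U$, the ratio is well defined, and $\mathrm{cov}(\Gamma_b,\delta_b)=0$.

**Example 1.** Let $U$ be uniform on $\{1,2\}$, and let the instruments be independent fair coins. For both members, take $p_j(z)=0.1+0.2z$ if $U=1$ and $p_j(z)=0.7+0.2z$ if $U=2$. Let $Y_1(d)$ equal $m_d(U)$ plus standard normal noise, with $m_{11}=(2,0)$ and $m_d=(0,1)$ otherwise. Each instrument raises take-up by exactly $0.2$ in both strata. Nevertheless, $\Delta_{dte,1}=0.5$ and $W_1=-0.4$.

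### 2.2 Identification

Fix a set $J\subseteq\{1,2\}$ of members whose types are to be recovered, and write $V_J=(V_j)_{j\in J}$. The next two assumptions are not imposed when $J$ is empty.

**Assumption 2 (Outcome signal).** We have $0<e_{j1}<1$ for both members, and the following hold for each $d$:

(a) $Y(d)=M_d+\epsilon_d$, where $M_d$ is a bounded function of $U$, and $\epsilon_d$ is independent of $U$ and has independent coordinates with mean zero;

(b) for each coordinate $k$ and each $s\in\mathbb C$, $E\{\exp(sM_{d,k})\mid Z,M_{d,-k},D=d\}$ is not almost surely zero, where $M_{d,-k}$ collects the other coordinates, if any;

(c) for each $j\in J$, $R_{jd_j}$ is a function of $M_d$.

Part (a) leaves the four signals $M_d$ and the four error laws unknown and unrelated. Effect modification by $U$ may therefore have any size and direction, and treatment may reorder the strata. Part (c) says that the confounding relevant to member $j$'s score also shifts the outcome.

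Part (b) is a relevance condition. For $q=1$, it asks that the moment generating functions of $M_d$ in the instrument arms have no common complex zero. With normal errors this is equivalent to the same property of the observed $Y_1$. For $q=2$, it holds automatically when the two signals are functions of each other.

**Assumption 3 (Separation).** For each $j\in J$:

(a) $V_j$ is a function of $R_{j0}$, and also a function of $R_{j1}$;

(b) $V_j$ is a function of the conditional law of $(Z_{-j},D_{-j},V_{J\setminus\{j\}})$ given $V_j$.

Part (a) holds for logistic and probit take-up with a randomized instrument and an arbitrary additive index in $U$. Part (b) says that different types have differently distributed peers. It is enough that $\mathrm{pr}(D_{-j}=1\mid V_j)$ be one-to-one in $V_j$. Dependence of this kind is what homophily and shared environments produce.

For $j\in J$, let $R_j=R_{jD_j}$ be the score in the realized arm. Define the *peer profile* as the random probability measure
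$$
\Lambda_j=\mathrm{pr}\{(Z_{-j},D_{-j},R_{J\setminus\{j\}})\in\cdot\mid D_j,R_j\}. \tag{1}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) The joint law of $(O,\Lambda_J)$ is identified, and $\Lambda_J$ and $V_J$ are functions of each other.*

*(b) Suppose $Z_1\perp U\mid V_J$, $0<\mathrm{pr}(Z_1=1\mid V_J)<1$, $E(\delta_b\mid V_J)\neq0$ and $\mathrm{cov}(\Gamma_b,\delta_b\mid V_J)=0$. Then the direct effect is identified by*
$$
\Delta_{dte,b}=E\{W_b(\Lambda_J)\}.
$$
*The same holds for $\Delta_{ste,b}$ after exchanging $(Z_1,D_1)$ and $(Z_2,D_2)$.*

*(c) Suppose that $J=\{1,2\}$, or that $J\ne\emptyset$ and every $M_d$ is a function of $V_J$. Then, without any condition from part (b), the law of each potential outcome is identified by*
$$
\mathrm{pr}\{Y(d)\in B\}=E\{\mathrm{pr}(Y\in B\mid D=d,\Lambda_J)\}. \tag{2}
$$

Part (b) with $J=\emptyset$ is the theorem of Luo et al. (2025). Part (c) identifies all four average effects, together with the corresponding distributional and quantile effects. It allows common effect modifiers, instruments associated with $U$, and instruments associated with each other through $U$. The last possibility matters when the instruments are based on the ages of two spouses.

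The proof has two steps. The first recovers the joint law of the data and the realized scores by deconvolution. It adapts the argument of Gassiat et al. (2022), with the instruments serving as an additional coordinate. The condition of no common zeros also appears in blind channel identification (Xu et al., 1995).

The realized score cannot serve as a covariate, because one type has different scores in the two arms. The second step replaces it by the profile (1). A member's own treatment carries no information about the peer once the member's type is known, so one type has the same profile in both arms. This is a nonparametric counterpart of the matching used by Gordon et al. (2023) for finite mixtures.

The following corollary shows that the assumptions hold generically in two broad families, with no data beyond those of Luo et al. (2025).

**Corollary 1.** *Let $q=1$. Suppose Assumptions 1 and 2(a) hold, $Z\perp U$, $0<\mathrm{pr}(Z_j=1)<1$ and $0<e_{j1}<1$. Let $M_d=m_d(U_1)$, where $U_1$ is a real function of $U$. Then Theorem 1(c) applies with $J=\{1\}$ in each of the following cases.*

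*(a) Categorical confounders. The variable $U=(U_1,U_2)$ ranges over $\{1,\dots,L\}^2$ or over its diagonal, with $L\ge2$, and $p_j(z)$ depends only on $U_j$. The parameters, consisting of the law of $U$, the $p_j(z)$ and the $m_d$, lie outside a Lebesgue-null set. In contrast, $\mathrm{cov}(\Gamma_b,\delta_b)=0$ holds only on a null set.*

*(b) General confounders. We have $p_1(z)=G(\gamma z+U_1)$, where $G$ is the logistic or standard normal distribution function. Each $m_d$ is one-to-one, and so is the map from $u$ to the law of $(Z_2,D_2)$ given $U_1=u$. With all other components fixed, $\gamma$ lies outside a countable set.*

The analyst need not know $L$, $G$ or the law of $U$. In case (b), $Z_2$ may be irrelevant, so the ego's instrument alone identifies even the effects of the peer's treatment.

Theorem 1(c) also covers Example 1. There $R_{j1}=(3/4,9/16)$ and $R_{j0}=(7/16,1/4)$, so every score determines $U$. A failure of Assumption 2(b) would make the nonzero vector $(e^{sm_d(1)},e^{sm_d(2)})$ solve a nonsingular homogeneous linear system. Hence (2) returns the correct value $0.5$.

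### 2.3 The role of the assumptions

**Proposition 1.**

*(a) Suppose Assumption 1 holds, $Z\perp U$, both $W_b$ are well defined, and $\max_z p_1(z)<1$ with positive probability. Then some structure with these properties induces the same law of $O$ and has $\mathrm{cov}(\Gamma_b,\delta_b)=0$ for $b=0,1$.*

*(b) For $J=\{1,2\}$, identification fails if either part of Assumption 3 is deleted, even with randomized instruments and $q=2$.*

*(c) For $J=\{1,2\}$ and $q=1$, identification fails if Assumption 2(a–c) is replaced by linear independence of the laws of $Y_1(d)$ given $U=u$. This is so even with randomized instruments and four values of $U$.*

By part (a), no model that identifies the direct effects can contain both Example 1 and all the structures allowed by Luo et al. (2025). Covering such examples therefore requires an assumption that they did not make.

## 3 The identified set without separation

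We now drop Assumption 3 and return to valid instruments. Suppose
$$
Z\perp U,\qquad 0<\pi_j=\mathrm{pr}(Z_j=1)<1,\qquad c_j=p_j(1)-p_j(0)>0\quad(j=1,2). \tag{3}
$$
Put $S_{ja}=\pi_j(1-\pi_j)/|R_{ja}-\pi_j|$ and $S_d=(S_{1d_1},S_{2d_2})$, and define four measures
$$
\nu_d(B)=E\left[\frac{\mathbb I\{D=d,\ (S_d,M_d)\in B\}}{\prod_jS_{jd_j}}\right].
$$
Consider vectors with coordinates $s_{ja}$ for all $(j,a)$ and $m_d$ for all $d$. Let $\mathcal C$ be the set of measures on these vectors under which $(s_{1d_1},s_{2d_2},m_d)$ has marginal $\nu_d$ for every $d$.

**Theorem 2.** *Suppose Assumption 1, Assumption 2 with $J=\{1,2\}$, and (3) hold. Then the measures $\nu_d$ are identified, and the identified set of $\big(E\{Y(d)\}\big)_d$ is exactly*
$$
\left\{\left(\int m_d\prod_j(s_{j0}+s_{j1})\,d\rho\right)_d:\ \rho\in\mathcal C\right\}. \tag{4}
$$
*This set is a single point if, under every $\nu_d$, each member's score $s_{jd_j}$ is a function of the other member's score.*

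The set (4) is convex. Sharp bounds on any direct, spillover or interaction effect are thus the values of two linear programs, which are finite when the $\nu_d$ have finite support. The product in (4) is an inverse compliance weight in the sense of Aronow and Carnegie (2013), here attached to latent strata.

The final condition of Theorem 2 is a property of the observed law. It holds, for example, when both members have logistic take-up with indices that are one-to-one functions of a common confounder. In that case point identification holds without imposing separation on competing structures.

## 4 Estimation

When the confounder is categorical and the peer's outcome is recorded, the two steps behind Theorem 1 reduce to matrix operations, and additive errors are unnecessary.

In this section we assume Assumption 1 with $q=2$, and $Y_1(d)\perp Y_2(d)\mid U$. We also assume that the laws of $(Z_1,D_1)$ and of $Y_1(d)$ given $U$ depend only on a function $U_1$ of $U$ with a known number $L$ of values. Choose a bounded function $h$ with values in $\mathbb R^L$ and first coordinate 1, and set
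$$
A_d=E\{\mathbb I(D=d)h(Y_1)h(Y_2)^{\mathsf T}\},\qquad A_d'=E\{\mathbb I(D=d)Z_1h(Y_1)h(Y_2)^{\mathsf T}\},
$$
$$
a_d=E\{\mathbb I(D=d)Y_1h(Y_2)\}.
$$
Suppose each $A_d$ is invertible. Suppose also that $R_{10}$, $R_{11}$ and $\mathrm{pr}(D_2=1\mid U_1)$ are one-to-one in $U_1$. The first step below is the diagonalization used by Hu (2008) and Kuroki and Pearl (2014).

*Step 1.* Let the columns of $B_d$ be the eigenvectors of $A_d'A_d^{-1}$, ordered by increasing eigenvalue and scaled to have first coordinate 1.

*Step 2.* Let $w_d$ be the first column of $B_d^{-1}A_d$, and put $m_d^{\mathsf T}=a_d^{\mathsf T}A_d^{-1}B_d$.

*Step 3.* For $a=0,1$, permute the entries of $w_{a0},w_{a1},m_{a0},m_{a1}$ together so that the entrywise ratio $w_{a1}/(w_{a0}+w_{a1})$ increases.

*Step 4.* Return $m_d^{\mathsf T}\sum_{d'}w_{d'}$ as the value of $E\{Y_1(d)\}$.

Now restore the covariates, and let $\Delta$ be any of the four marginal effects. Let $H$ collect the variables whose means define $(A_d,A_d',a_d)_d$, and put $\theta(X)=E(H\mid X)$. Let $\Phi$ map a vector of such means to the corresponding contrast from Steps 1–4. Its domain $\Theta$ is the set on which all steps are defined, the eigenvalues are real, and neither ordering has ties. Define
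$$
\varphi(O;\theta)=\Phi\{\theta(X)\}+\nabla\Phi\{\theta(X)\}^{\mathsf T}\{H-\theta(X)\},
$$
with $\varphi=0$ if $\theta(X)\notin\Theta$.

Split $n$ independent and identically distributed dyads into two halves. Let $\widehat\Delta$ be the average of $\varphi(O_i;\widehat\theta)$, with $\widehat\theta$ fitted on the half not containing $i$ (Chernozhukov et al., 2018).

**Theorem 3.** *Suppose the conditions of this section hold for almost every $x$. Then $\Delta=E[\Phi\{\theta(X)\}]$. Suppose also that $E(Y_1^2)<\infty$, that $\theta(X)$ lies in a compact subset of $\Theta$, and that both fits satisfy*
$$
\sup_x|\widehat\theta(x)-\theta(x)|=o_p(1),\qquad \|\widehat\theta-\theta\|_2=o_p(n^{-1/4}).
$$
*Then $\sqrt n(\widehat\Delta-\Delta)$ converges in distribution to $N[0,\mathrm{var}\{\varphi(O;\theta)\}]$.*

Every nuisance function is an ordinary regression on $X$, so any learning method that attains these rates may be used.

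## 5 Extension to larger groups and general outcomes

For a group of $K\ge2$ members, let $d\in\{0,1\}^K$ and let $-j$ denote all members other than $j$. Read Assumption 1(a) as mutual independence, and replace $\{1,2\}$ by $\{1,\dots,K\}$. In $W_b$ and $\delta_b$, replace $D_2$ by $D_{-1}$ and $e_{2b}$ by $\mathrm{pr}(D_{-1}=b\mid U)$.

**Proposition 2.**

*(a) Theorems 1 and 2 hold for every $K\geq 2$. The final condition of Theorem 2 becomes that each score is a function of the other $K-1$ scores.*

*(b) Suppose Assumptions 1–3 hold with $J=\{1,\dots,K\}$. Let $Y^*=Y^*(D)$ be a further outcome with $Y^*(d)\perp(Z,D)\mid U$ and $\epsilon_d\perp\{U,Z,D,Y^*(d)\}$. Then (2), with $Y^*$ in place of $Y$, identifies the law of $Y^*(d)$.*

Larger groups accommodate richer confounding. If $U\in\mathbb R^{K-1}$ and $p_j(z)=G(\gamma_jz+\beta_j^{\mathsf T}U)$ with $\gamma_j>0$, the condition in part (a) holds whenever every $K-1$ of the $\beta_j$ are linearly independent.

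By part (b), Assumption 2 need not concern the outcome of interest. For example, it may hold for a continuous outcome of the peer while the ego's outcome is binary.

## 6 Conclusion

We have shown that population peer effects can be identified in the presence of unmeasured common effect modifiers. The dependence between partners, which causes the confounding, also matches latent strata across treatment arms. With valid instruments, Theorem 2 describes exactly what remains identified when separation is not assumed.

Several limitations remain. For nonempty $J$, our assumptions replace the covariance condition and are not implied by it. With one outcome and smooth signals, they essentially allow one continuous confounding trait. Our estimator covers only categorical confounders and uses the peer's outcome, and we do not claim that it is efficient. Rates for continuous confounders, and models in which one member's instrument affects the other's take-up, are not addressed here.

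# Supplementary Material

## S1 The proof of Theorem 1

### S1.1 Recovery of the scores

**Lemma S1.** *Under Assumptions 1 and 2, the law of $(O,M_D,R_J)$ and the laws of the $\epsilon_d$ are identified.*

*Proof.* Fix $d$, condition on $D=d$, and write $M=M_d$. Assumptions 1(b) and 2(a) give $\epsilon_d\perp(U,Z,D)$. Let $\phi_k$ be the characteristic function of $\epsilon_{d,k}$, and put
$$
F_z(s)=E\{\mathbb I(Z=z)e^{is^{\mathsf T}M}\mid D=d\},\qquad f_k(s_k)=E(e^{is_kM_k}\mid D=d).
$$
Both are entire because $M$ is bounded. For real $s$, the observed law determines $F_z(s)\prod_k\phi_k(s_k)$ and each $f_k(s_k)\phi_k(s_k)$. Near the origin it therefore determines $F_z/\prod_kf_k$.

Mark by tildes a second structure that satisfies the assumptions and has the same observed law. By analytic continuation,
$$
F_z(s)\prod_k\tilde f_k(s_k)=\tilde F_z(s)\prod_kf_k(s_k),\qquad s\in\mathbb C^q. \tag{S1}
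$$

Fix $k$ and $t\in\mathbb C$. By Assumption 2(b) with exponent $it$, and uniqueness of Fourier transforms, there is a $z$ for which $F_z$ is not identically zero on $\{s_k=t\}$. A product of nonzero entire functions is nonzero. We can thus choose $s_{-k}$ such that $F_z(s)\prod_{l\ne k}\tilde f_l(s_l)\neq0$ at $s_k=t$.

Now regard (S1) as an identity in $s_k$. At $t$, its left side vanishes to exactly the order of $\tilde f_k$, and its right side to at least the order of $f_k$. Exchanging the two structures gives the reverse inequality. Hence $f_k$ and $\tilde f_k$ have the same zeros with the same multiplicities.

Hadamard's factorization theorem states that an entire function with $f(0)=1$ and $|f(t)|\le e^{C|t|}$ has the form $e^{ct}\prod_n(1-t/t_n)e^{t/t_n}$, where the $t_n$ are its zeros. It follows that $\tilde f_k(t)=e^{ct}f_k(t)$ for some $c$. Both functions have derivative $iE(Y_k\mid D=d)$ at zero, so $c=0$.

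Equation (S1) then gives $F_z=\tilde F_z$. Moreover, $\phi_k=\tilde\phi_k$ away from the isolated zeros of $f_k$, and hence everywhere by continuity. The law of $(Z,M,\epsilon_d)$ given $D=d$ is therefore identified.

Finally, Assumption 1(a) gives $E(Z_j\mid U,D=d)=R_{jd_j}$. For $j\in J$, Assumption 2(c) turns this into $R_j=E(Z_j\mid M,D=d)$, which is an identified function of $M$. ∎

### S1.2 Matching across arms

We prove part (a), which is trivial if $J$ is empty. By Lemma S1, the conditional law in (1) is identified. So is the joint law of $(O,\Lambda_J)$.

Fix $j\in J$ and write $N_j=(Z_{-j},D_{-j},R_{J\setminus\{j\}})$. By Assumption 3(a), $(D_j,R_j)$ and $(D_j,V_j)$ are functions of each other. Thus
$$
\Lambda_j=\mathrm{pr}(N_j\in\cdot\mid D_j,V_j).
$$
Assumption 1(a) gives $\mathrm{pr}(D_j=1\mid U,Z_{-j},D_{-j})=e_{j1}$, which is a coordinate of $V_j$. Since $(V_j,N_j)$ is a function of $(U,Z_{-j},D_{-j})$, we obtain $D_j\perp N_j\mid V_j$. Consequently
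$$
\Lambda_j=\mathrm{pr}(N_j\in\cdot\mid V_j),
$$
and $\Lambda_j$ is a function of $V_j$.

Conversely, Assumption 3(a) for the other members of $J$ shows that $(Z_{-j},D_{-j},V_{J\setminus\{j\}})$ is a fixed function of $N_j$. Its conditional law given $V_j$ is the image of $\Lambda_j$ under that function. By Assumption 3(b), $V_j$ is therefore a function of $\Lambda_j$.

### S1.3 The identification formulas

By part (a), conditioning on $\Lambda_J$ is the same as conditioning on $V_J$. The right sides of both formulas are also functionals of an identified law.

For part (b), Assumption 1 gives
$$
E\{Y_1\mathbb I(D_2=b)\mid Z_1=z,U\}=e_{2b}\big[E\{Y_1(0,b)\mid U\}+p_1(z)\Gamma_b\big],
$$
$$
E\{D_1\mathbb I(D_2=b)\mid Z_1=z,U\}=e_{2b}\,p_1(z).
$$
The law of $U$ given $(Z_1,V_J)$ does not depend on $Z_1$. Averaging over $U$ and differencing in $z$, as in Luo et al. (2025), yields
$$
W_b(V_J)=\frac{E(\Gamma_b\delta_b\mid V_J)}{E(\delta_b\mid V_J)}=E(\Gamma_b\mid V_J)+\frac{\mathrm{cov}(\Gamma_b,\delta_b\mid V_J)}{E(\delta_b\mid V_J)}. \tag{S2}
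$$
The covariance vanishes, and taking expectations proves the claim. The spillover effect is symmetric.

For part (c), Assumption 1 gives
$$
\mathrm{pr}(Y\in B,D=d\mid V_J)=E\Big[\mathrm{pr}\{Y(d)\in B\mid U\}\prod_je_{jd_j}\,\Big|\,V_J\Big].
$$
If $J$ contains every member, the product is a function of $V_J$. If $M_d$ is a function of $V_J$, so is the first factor. In either case the right side equals
$$
\mathrm{pr}\{Y(d)\in B\mid V_J\}\,\mathrm{pr}(D=d\mid V_J).
$$
The last probability is positive. Dividing by it and averaging gives (2). ∎

## S2 The proof of Corollary 1

It suffices to verify Assumption 2(b), and to show that the following are one-to-one in $U_1$: each $m_d$, both scores $R_{1a}$, and the law of $(Z_2,D_2)$ given $U_1$. Indeed, $U_1$, $V_1$, the two scores and each $M_d$ are then functions of one another, and the remaining conditions follow.

Put
$$
\Psi_{d,z}(s)=E\{\mathbb I(D=d)e^{sm_d(U_1)}\mid Z_1=z\}.
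$$
Assumption 2(b) holds if $\Psi_{d,0}$ and $\Psi_{d,1}$ have no common zero. The function $\Psi_{d,0}$ is entire and positive at the origin, so it has at most countably many zeros.

*Part (a).* Restrict to interior parameter values, and fix all parameters except the $L$ values of $p_1(1)$. This fixes $\Psi_{d,0}$. At each of its zeros $s$, the number $\Psi_{d,1}(s)$ is an affine function of those $L$ values with nonzero coefficients. It therefore vanishes only on a null set. The set of parameters admitting a common zero is a countable union of compact sets, so it is measurable. By Fubini's theorem it is null.

A tie between two levels in $m_d$, $R_{1a}$ or $\mathrm{pr}(D_2=1\mid U_1)$ is a polynomial equation after clearing denominators. The equations for $m_d$ and $R_{1a}$ are clearly nontrivial. The last is nontrivial because it fails when $U_1=U_2$ and the values of $e_{21}$ are distinct. Hence ties occur only on a null set.

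Finally, $\mathrm{cov}(\Gamma_b,\delta_b)$ is a polynomial in the parameters. It is positive when $U_1=U_2$ and $\Gamma_b=\delta_b$ is nonconstant. Its zero set is therefore null.

*Part (b).* Write $G_1=G$ and $G_0=1-G$. The odds of $R_{1a}$ are proportional to $G_a(\gamma+U_1)/G_a(U_1)$. Since $\log G_a$ is strictly concave, this ratio is strictly monotone in $U_1$ for $\gamma\ne0$.

The function $\Psi_{d,0}$ does not depend on $\gamma$. Fix one of its zeros $s$. Then
$$
\Psi_{d,1}(s)=\int G_{d_1}(\gamma+u)\,\sigma(du),\qquad \sigma(du)=e^{sm_d(u)}\,\mathrm{pr}(U_1\in du,D_2=d_2),
$$
where $\sigma$ is a nonzero finite complex measure. The integral is analytic in real $\gamma$, because $G$ extends to a bounded holomorphic function on a strip around the real line.

If the integral vanished for every $\gamma$, differentiation would give $\int G'(\gamma+u)\,\sigma(du)=0$ for every $\gamma$. The Fourier transform of $G'$ has no real zero, so $\sigma$ would be zero, a contradiction. Each zero $s$ thus excludes at most countably many values of $\gamma$. The union over $s$ and $d$, together with $\gamma=0$, is countable. ∎

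## S3 The proof of Proposition 1

*Part (a).* Let $\xi$ be uniform on $(0,1)$ and independent of everything else. Regenerate the ego's treatment as $D_1=\mathbb I\{\xi\le p_1(Z_1)\}$, and take $(U,\xi)$ as the confounder. Assumption 1, the independence of the instruments from the confounder, and the law of $O$ are preserved.

The event $\mathcal N=\{\xi>\max_zp_1(z)\}$ has positive probability and forces $D_1=0$. Adding $\kappa_b\mathbb I(\mathcal N)$ to $Y_1(1,b)$ therefore leaves $O$ unchanged. Choose the constants $\kappa_b$ so that $\Delta_{dte,b}=W_b$. Identity (S2) with $J=\emptyset$ shows that both covariances are then zero.

In the remaining parts, the instruments are independent fair coins.

*Part (b).* Let $U\in\{1,2\}$, take standard normal errors, and start from $M_d=(1+d_1)(U,U)$. In all four structures below, each coordinate of $M_d$ determines $U$, so Assumption 2 holds.

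To delete Assumption 3(a), take $\mathrm{pr}(U=1)=4/5$ and $p_j(z)=(1+z)U/5$. Both types determine $U$, so Assumption 3(b) holds. The probability $\mathrm{pr}\{U=u,D=(1,1)\mid Z=z\}$ is the same for $u=1$ and $u=2$. Replacing $U$ by $3-U$ in $M_{11}$ thus preserves the observed law. It changes $E\{Y_1(1,1)\}$ from $2.4$ to $3.6$.

To delete Assumption 3(b), let $(Z_2,D_2)$ be independent of $U$, and set
$$
\mathrm{pr}(U=u,D_1=1\mid Z_1=z)=\frac{\alpha_u+z}{10},\qquad \mathrm{pr}(U=u,D_1=0\mid Z_1=z)=\frac{\beta_u+1-z}{10}.
$$
In the first structure, $\alpha=\beta=(1,3)$. In the second, $\alpha=(1,3)$ and $\beta=(3,1)$, and $U$ is replaced by $3-U$ in $M_{00}$ and $M_{01}$. The observed laws coincide. In both structures $R_{11}$ takes the values $2/3$ and $4/7$, and $R_{10}$ takes the values $1/3$ and $3/7$, so Assumption 3(a) holds. The direct effects are $1.7$ in the first structure and $1.5$ in the second.

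*Part (c).* Let $U$ be uniform on four points of $(0,1)$, and take $p_j(z)=U^{2-z}$. Then $R_{j1}=1/(1+U)$ and $R_{j0}=1/(2+U)$, so Assumption 3 holds. Give each $Y_1(d)$ strictly positive, linearly independent conditional laws on $\{0,1,2,3\}$.

By Descartes' rule of signs, $1,u^2,u^3,u^4$ are linearly independent on four positive points. Hence some function $g$ satisfies $E\{g(U)\}=1$ and $E\{g(U)U^r\}=0$ for $r=2,3,4$.

For small $t>0$, move conditional probability $tg(U)$ from the value 0 to the value 1 of $Y_1(1,1)$. Positivity and linear independence persist. Since $\mathrm{pr}\{D=(1,1)\mid Z=z,U\}=U^{4-z_1-z_2}$, the observed law is unchanged. However, $\Delta_{dte,1}$ increases by $t$. ∎

## S4 The proof of Theorem 2

We have $p_j(z)=e_{j1}+(z-\pi_j)c_j$. Bayes' rule then gives
$$
R_{ja}-\pi_j=(2a-1)\pi_j(1-\pi_j)c_j/e_{ja}.
$$
Thus $S_{ja}=e_{ja}/c_j$ and $S_{j0}+S_{j1}=1/c_j$, and
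$$
\mathrm{pr}(D_j=a\mid Z_j=z,U)=\frac{S_{ja}+(2a-1)(z-\pi_j)}{S_{j0}+S_{j1}}. \tag{S3}
$$
In particular, $S_{j1}\ge\pi_j$ and $S_{j0}\ge1-\pi_j$. Lemma S1 identifies each $\nu_d$. Write $w=\prod_j(s_{j0}+s_{j1})$.

*Every compatible value lies in (4).* Conditioning on $U$ gives
$$
\nu_d(B)=E\Big[\mathbb I\{(S_d,M_d)\in B\}\prod_jc_j\Big].
$$
Weight the law of $U$ by $\prod_jc_j$, and let $\rho_0$ be the resulting joint measure of all the $S_{ja}$ and $M_d$. Then $\rho_0\in\mathcal C$, and $\int m_dw\,d\rho_0=E(M_d)=E\{Y(d)\}$.

*Every point of (4) is attained.* Take $\rho\in\mathcal C$. Expanding $w$ shows that
$$
\int w\,d\rho=\sum_d\int\prod_js_{jd_j}\,d\nu_d=\sum_d\mathrm{pr}(D=d)=1.
$$
Let the new confounder $\tilde U$ be the vector of all $s_{ja}$ and $m_d$, with law $w\,d\rho$. Draw the instruments independently, with probabilities $\pi_j$. Given $(Z,\tilde U)$, draw the treatments independently from (S3), with $s_{ja}$ in place of $S_{ja}$. These are valid probabilities, because the marginals of $\rho$ enforce $s_{j1}\ge\pi_j$ and $s_{j0}\ge1-\pi_j$. Finally, put $\tilde Y(d)=m_d+\epsilon_d$, with independent errors having the identified laws.

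This structure satisfies Assumptions 1 and 2(a), positivity, and (3), and it has $\tilde S_{ja}=s_{ja}$. Moreover,
$$
\mathrm{pr}\{D=d,(\tilde S_d,\tilde M_d)\in B\mid Z=z\}=\int_B\prod_j\{s_{jd_j}+(2d_j-1)(z_j-\pi_j)\}\,d\nu_d. \tag{S4}
$$
By (S3), the original structure also satisfies (S4). Its instruments are mutually independent by Assumption 1(a) and (3). The two structures therefore give $(Z,S_d,M_d)$ the same joint measure on each event $\{D=d\}$, and so they have the same observed law.

Assumption 2(b) depends only on these joint measures. So does Assumption 2(c), because conditioning on $D=d$ does not change the null sets of the confounder. The new structure thus satisfies all the assumptions, and its means are $\int m_dw\,d\rho$.

*The final claim.* Fix $d$ and $j$, and let $d'$ differ from $d$ only in coordinate $j$. Under $\nu_{d'}$, the coordinate $s_{j,1-d_j}$ is a fixed function of $(s_{kd_k})_{k\ne j}$. The same relation holds almost everywhere under every $\rho\in\mathcal C$. Hence $w$ is a fixed function of $(s_{kd_k})_k$, and $\int m_dw\,d\rho$ is determined by $\nu_d$. ∎

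## S5 The proof of Theorem 3

Fix $x$. Let $B_d^0$ have columns $E[h\{Y_1(d)\}\mid U_1=u]$. Let $C_d$ have rows $E\{\mathbb I(U_1=u,D=d)h(Y_2)^{\mathsf T}\}$, and let $m_d^0$ have entries $E\{Y_1(d)\mid U_1=u\}$. Conditional independence gives
$$
A_d=B_d^0C_d,\qquad A_d'=B_d^0\,\mathrm{diag}(R_{1d_1})\,C_d,\qquad a_d^{\mathsf T}=(m_d^0)^{\mathsf T}C_d.
$$
Both square factors of $A_d$ are invertible, and the first row of $B_d^0$ consists of ones. Step 1 therefore returns $B_d^0$ with its columns ordered by $R_{1d_1}$. In the same order, Step 2 returns $m_d^0$ and the probabilities $\mathrm{pr}(U_1=u,D=d)$.

This order is common to the cells $(a,0)$ and $(a,1)$. The ratio in Step 3 is thus
$$
\mathrm{pr}(D_2=1\mid U_1=u,D_1=a)=\mathrm{pr}(D_2=1\mid U_1=u).
$$
After Step 3, all four cells share one order. The vector $\sum_{d'}w_{d'}$ is then the law of $U_1$, and Step 4 returns $E\{Y_1(d)\}$. Averaging over $X$ proves the first claim.

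Simple real eigenvalues of a real matrix remain simple and real under small perturbations. They and their normalized eigenvectors vary smoothly, and strict orderings are locally constant. Hence $\Theta$ is open and $\Phi$ is smooth on it.

Choose $\eta>0$ so that the closed $\eta$-neighbourhood of the given compact set lies in $\Theta$. With probability tending to one, $\sup_x|\widehat\theta(x)-\theta(x)|\le\eta$. On this event the first two derivatives of $\Phi$ are uniformly bounded along the segments from $\theta(x)$ to $\widehat\theta(x)$. Conditionally on the training half, Taylor's theorem and $E(H\mid X)=\theta(X)$ give
$$
|E\{\varphi(O;\widehat\theta)\}-\Delta|\le C\|\widehat\theta-\theta\|_2^2=o_p(n^{-1/2}).
$$
The same derivative bounds give
$$
|\varphi(O;\widehat\theta)-\varphi(O;\theta)|\le C(1+|H|)\sup_x|\widehat\theta(x)-\theta(x)|.
$$
Since $E|H|^2<\infty$, the conditional variance of this difference is $o_p(1)$. Applying Chebyshev's inequality on each half yields
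$$
\widehat\Delta=n^{-1}\sum_{i=1}^n\varphi(O_i;\theta)+o_p(n^{-1/2}).
$$
The summands have mean $\Delta$ and finite variance, so the central limit theorem completes the proof. ∎

## S6 The proof of Proposition 2

*Part (a).* Sections S1 and S4 use Assumption 1(a) only in two forms: the conditional law of $(Z,D)$ given $U$ is a product over members, and $(Z_j,D_j)\perp(Z_{-j},D_{-j})\mid U$. Both hold for every $K$. Those proofs therefore apply with products over $j=1,\dots,K$ and the substitutions stated in Section 5.

*Part (b).* For bounded $g$ and real $s$,
$$
E\{g(Y^*)e^{is^{\mathsf T}Y}\mid D=d\}=E\{g(Y^*)e^{is^{\mathsf T}M_d}\mid D=d\}\prod_k\phi_k(s_k).
$$
By Lemma S1 the $\phi_k$ are identified, and they are nonzero near the origin. The other factor on the right is entire, so it is identified everywhere. This identifies the law of $(Y^*,D,M_D)$.

Since $\Lambda_J$ is an identified function of $(D,M_D)$, the law of $(Y^*,D,\Lambda_J)$ is identified. The proof of (2) in Section S1.3 now applies to $Y^*$. ∎
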